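# Four Nodes Suffice: Renewable Estimation of Nonparametric Location-Scale Models from Bracketed Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many nodes are needed by a renewable estimator that records a conditional distribution function (CDF) only at finitely many response values. The model is a nonparametric location-scale model with unknown error law, and one node set serves all covariate values. For twice differentiable location and scale functions, we find the minimax rate under the best placement of the nodes. Two nodes permit no uniformly consistent estimator, three give $N^{-2/7}$, and four give the full-data rate $N^{-2/5}$. The four nodes form two narrow pairs, and the estimator is an explicit function of a table of counts. Evenly spaced nodes need to number at least of order $N^{1/10}$ for the same accuracy. At every higher smoothness, four nodes remain necessary and sufficient for the full-data rate, provided that the covariate moves the CDF at the two pairs. Without this proviso, $2\beta$ nodes suffice at smoothness $\beta$, and no fixed number suffices for all $\beta$.

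## 1 Introduction

### 1.1 Problem Setup and Challenges

Consider the model

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1}$$

where $X\in[0,1]$ and $\varepsilon$ is independent of $X$. The functions $m$ and $\sigma$ and the distribution function $F$ of $\varepsilon$ are unknown. A total of $N$ i.i.d. observations arrive in chunks $\mathcal D_1,\mathcal D_2,\dots$, each discarded after use. An affine change of $\varepsilon$ can be absorbed into $m$ and $\sigma$, so we normalize $m(0)=0$ and $\sigma(0)=1$.

Chen, Fang and Lin (2022) treat this model by keeping renewable estimates of the CDF $F_{Y|x}(y)$ at finitely many nodes $y$. They interpolate between the nodes and integrate the result against a weight function. Their error bound contains a numerical term that depends on the largest gap between nodes and does not decrease with $N$.

In model (1), however, a change in $x$ moves each node to a different part of the same error distribution. This suggests the following question.

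> *How many nodes are needed for the full-data rate of convergence, and where should they be placed?*

We study one node set $G$, common to all $x$ and fixed before the data arrive. Thus $Y$ is seen only through the bracket between consecutive nodes in which it falls. This case needs no pilot sample, and it is forced when responses are quantized at the source.

The first challenge is that $F$ is unknown. Two nodes would determine $m(x)$ and $\sigma(x)$ if it were known.

The second challenge is noise. Two close nodes reveal the conditional density, but few observations fall between them.

The third challenge is to prove impossibility for every placement of the nodes, including placements that cluster at several scales.

### 1.2 Existing Works and Motivations

The related works fall into three groups.

The first group uses exact responses. Stone (1980, 1982) established the optimal regression rates. Zhao and Yang (2023) obtained minimax rates for location-scale models with a known error density. Quan and Lin (2022) studied the memory needed for one-pass mean regression. Chen, Fang and Lin (2022) attain $N^{-2/5}$ up to their numerical error, and use 99 nodes at each covariate value in their experiments.

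The second group uses coarsened responses. Interval data in general give only partial identification (Manski and Tamer 2002). Point identification has been obtained from a linear location function (Chen and Khan 2003), a link chosen in advance (Siegfried, Kook and Hothorn 2022), or a continuously varying threshold (Lewbel, McFadden and Linton 2011). Lewbel and Linton (2002) and Chen, Dahl and Khan (2005) allow nonparametric functions and an unknown error law, but observe the response exactly on one side of a censoring point.

The third group supplies an idea that we use. A ratio of partial derivatives of a conditional CDF can eliminate the error density, and integrating its estimate averages out noise. This is due to Horowitz (1996) for transformation models; see also Chiappori, Komunjer and Kristensen (2015).

We know of no earlier minimax rates for model (1) with finitely many brackets when $m$, $\sigma$ and $F$ are all nonparametric.

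### 1.3 Contributions and Article Frame

We replace interpolation in $y$ by integration in $x$, and prove the following.

1. *Exact rates.* The best rates with at most two, with three, and with at least four nodes are $1$, $N^{-2/7}$ and $N^{-2/5}$ (Theorem 1).
2. *A renewable estimator.* These rates are attained in closed form from a table of counts. Two further running sums give the conditional mean and variance (Corollary 1).
3. *Node placement.* Nodes that stay apart leave an error that no estimator can remove (Theorem 2).
4. *Every smoothness.* Four is the exact number of nodes whenever the covariate moves the CDF at both pairs (Theorem 3). Otherwise the number needed is finite but grows without bound with the smoothness (Theorem 4).

Section 2 collects the tools, Section 3 constructs the estimators, and Section 4 states the results. All proofs are in the Appendix. The paper is theoretical and reports no simulations.

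### 1.4 Notations

Write $f=F'$, and let $f_X$ be the density of $X$. Put

$$b=1/\sigma,\qquad u(x,y)=\frac{y-m(x)}{\sigma(x)},\qquad p(x,y)=F_{Y|x}(y)=F(u(x,y)).$$

We call $u$ the index. It is affine in $y$ with slope $b(x)$, and $u(0,y)=y$. Let

$$g=\partial_yp=bf(u),\qquad w=\partial_y^2p=b^2f'(u).$$

We write $\|\psi\|_{C^k}=\max_{j\le k}\|\psi^{(j)}\|_\infty$ and $\epsilon_N=(\log N/N)^{\beta/(2\beta+1)}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the model class unless stated otherwise.

## 2 Preliminary

### 2.1 Composite Quantiles

For a finite signed measure $\nu$ on quantile levels, the weighted composite quantile in model (1) is

$$r(x;\nu)=\int F_{Y|x}^{-1}\,d\nu=m(x)\,\nu([0,1])+\sigma(x)\int F^{-1}d\nu. \tag{2}$$

Thus $m$ and $\sigma$ determine every composite quantile curve up to one scalar.

### 2.2 A Polynomial Inequality

**Lemma 1.** Let $\beta\ge2$ be an integer and $\psi\in C^\beta(I)$, where $I$ has length $\ell$. Let $\mathcal N(\psi)$ be either the maximum of $|\psi|$ at $\beta$ equally spaced points including the endpoints, or the largest absolute average of $\psi$ over $\beta$ equal subintervals. Then

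$$\|\psi\|_\infty+\ell\|\psi'\|_\infty\le C_\beta\{\mathcal N(\psi)+\ell^\beta\|\psi^{(\beta)}\|_\infty\}.$$

### 2.3 Minimax Tools

We use three standard facts (Stone 1980, 1982; Tsybakov 2009, Chapter 2). Here $\chi^2$ is the divergence for one observation.

**(F1)** Suppose that $X$ is uniform, the errors are Gaussian, $\sigma\equiv1$, and $m$ ranges over a $C^\beta$ ball, possibly with $m(0)$ fixed. With exact responses, the minimax risk is $\gtrsim N^{-\beta/(2\beta+1)}$ at $x=1$ and $\gtrsim\epsilon_N$ in the supremum norm.

**(F2)** If two models have parameters at distance $\Delta$ and $N\chi^2\le1$, the minimax risk is $\gtrsim\Delta$.

**(F3)** If $P_0,\dots,P_M$, $M\ge2$, have parameters at mutual distance at least $\Delta$ and $N\chi^2(P_j,P_0)\le(\log M)/10$ for all $j$, the minimax risk is $\gtrsim\Delta$.

## 3 Methodology

### 3.1 The Renewable Table

Divide $[0,1]$ into $K$ bins $I_k$ of length $h=1/K$ with midpoints $x_k$. For $y\in G\cup\{\infty\}$, store

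$$T_k(y)=N^{-1}\#\{i:X_i\in I_k,\ Y_i\le y\}.$$

Each chunk adds its own counts, so the table does not depend on the sizes or the order of the chunks.

Let $G_{l,h}$ consist of $l$ equally spaced nodes, endpoints included, in each interval $[c-h,c+h]$, $c=\pm\frac12$. Our four-node set is

$$G_{2,h}=\{-\tfrac12-h,\ -\tfrac12+h,\ \tfrac12-h,\ \tfrac12+h\}.$$

Our three-node set is $\{-h,0,h\}$. In both cases the clusters shrink with the bin width.

### 3.2 Model-Based Identities

**Lemma 2.** Under Assumptions 2 and 3 below, with all integrals taken in the covariate,

$$\log b(x)=\int_0^x\frac{dp(t,\frac12)}{g(t,\frac12)}-\int_0^x\frac{dp(t,-\frac12)}{g(t,-\frac12)}, \tag{3}$$

$$\log b(x)=\log\frac{g(x,0)}{g(0,0)}-\int_0^x\frac{w(t,0)}{g(t,0)^2}\,dp(t,0), \tag{4}$$

$$u(x,c)=c+\int_0^x\frac{b(t)}{g(t,c)}\,dp(t,c),\qquad |c|\le1. \tag{5}$$

**Remark 1.** None of these identities divides by $\partial_xp$. They hold even when the covariate has a nonmonotone effect or no effect.

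### 3.3 Specific Estimators and Algorithms

#### 3.3.1 Estimators with four and three nodes

Put $\widehat F_k(y)=T_k(y)/T_k(\infty)$, with $0/0=0$, and define

$$\widehat p_k(c)=\frac{\widehat F_k(c+h)+\widehat F_k(c-h)}2,\qquad
\widehat g_k(c)=\frac{\widehat F_k(c+h)-\widehat F_k(c-h)}{2h},$$

$$\widehat w_k=\frac{\widehat F_k(h)-2\widehat F_k(0)+\widehat F_k(-h)}{h^2}.$$

Before taking a reciprocal or logarithm of $\widehat g_k$, clip it to $[1/(4L),4L]$, where $L$ is the class constant of Section 4.

For a sequence $(S_k)$, interpolate the points $(x_k,S_k)$ linearly, extend linearly to $0$ and $1$, and subtract the value at $0$. Call the resulting function $\langle S\rangle$. The trapezoidal integral of two sequences is

$$\mathcal J[A,B]=\langle S\rangle,\qquad S_k=\sum_{j<k}\frac{A_j+A_{j+1}}2(B_{j+1}-B_j).$$

**Algorithm 1.**

1. Add each arriving chunk to the table.
2. With four nodes, set $c=\frac12$ and
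$$\widehat\Lambda=\mathcal J[1/\widehat g(\tfrac12),\widehat p(\tfrac12)]-\mathcal J[1/\widehat g(-\tfrac12),\widehat p(-\tfrac12)].$$
With three nodes, set $c=0$ and
$$\widehat\Lambda=\langle\log\widehat g(0)\rangle-\mathcal J[\widehat w/\widehat g(0)^2,\widehat p(0)].$$
3. Clip $\widehat\Lambda$ to $[-\log2,\log2]$, and set $\widehat b=e^{\widehat\Lambda}$ and $\widehat\sigma=1/\widehat b$.
4. Set $\widehat u=c+\mathcal J[\widehat b/\widehat g(c),\widehat p(c)]$, with $\widehat b$ evaluated at the $x_k$. Return $\widehat\sigma$ and $\widehat m=c-\widehat\sigma\widehat u$, the latter clipped to $[-1,1]$.

#### 3.3.2 Estimators for the conditional mean and variance

Following the calibration idea of Chen, Fang and Lin (2022), also keep the running means $\overline Y$ and $\overline{Y^2}$. With $\pi_k=T_k(\infty)$, set

$$\widehat\mu=\widehat m+\frac{\overline Y-\sum_k\pi_k\widehat m(x_k)}{\sum_k\pi_k\widehat\sigma(x_k)}\,\widehat\sigma,\qquad
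\widehat V=\frac{\overline{Y^2}-\sum_k\pi_k\widehat\mu(x_k)^2}{\sum_k\pi_k\widehat\sigma(x_k)^2}\,\widehat\sigma^2.$$

#### 3.3.3 An estimator for higher smoothness

Use the nodes $G_{l,h}$, and write $\nabla_c\psi=\psi(c+h)-\psi(c-h)$ for a difference in $y$. Compare two tables by

$$\mathsf d(T,T')=\max_{k,y}|T_k(y)-T'_k(y)|+\max_{k,\,c=\pm1/2}\Big|\sum_{j\le k}\nabla_c(T_j-T'_j)\Big|.$$

For a model $P$, let $T^P_k(y)=P(X\in I_k,Y\le y)$. The *minimum-distance estimator* is any model $\widetilde P$ in the class $\mathcal P_{\beta,\beta}$ below that minimizes $\mathsf d(T,T^{\widetilde P})$ to within $1/N$. Its components are denoted by $\widetilde m,\widetilde\sigma,\widetilde F$.

## 4 Theoretical Analyses

### 4.1 Convergence Rates

Fix integers $s\ge\beta\ge2$ and a constant $L$ that is sufficiently large in terms of $\beta$ and $s$.

**Assumption 1.** $f_X\ge1/L$ and $\|f_X\|_{C^\beta}\le L$ on $[0,1]$.

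**Assumption 2.** $m(0)=0$, $\sigma(0)=1$, $|m|\le1$, $\frac12\le\sigma\le2$, and $\|m\|_{C^\beta},\|\sigma\|_{C^\beta}\le L$.

**Assumption 3.** On $[-5,5]$, $f\ge1/L$ and $\|F\|_{C^s}\le L$.

Call this class $\mathcal P_{\beta,s}$. Nodes lie in $[-1,1]$, so $|u|\le4$ at every node. Nothing is assumed about the tails of $\varepsilon$.

For a node set $G$, define

$$\mathcal R_N(G)=\inf_{\widehat m,\widehat\sigma}\ \sup_{P}\ \sup_x\ \mathbb E\{|\widehat m(x)-m(x)|+|\widehat\sigma(x)-\sigma(x)|\}.$$

The infimum is over all estimators that see every $X_i$ and the bracket of every $Y_i$, with no limit on memory. Let $\mathcal R_N(q)$ be the infimum of $\mathcal R_N(G)$ over $\#G\le q$, where $G$ may depend on $N$. Define $\mathcal R_N^\infty(q)$ likewise for the loss $\|\widehat m-m\|_\infty+\|\widehat\sigma-\sigma\|_\infty$.

**Theorem 1.** On $\mathcal P_{2,s}$ with $s\ge4$,

$$\mathcal R_N(q)\asymp\begin{cases}1,&q\le2,\\ N^{-2/7},&q=3,\\ N^{-2/5},&q\ge4.\end{cases}$$

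The last rate is also the minimax rate with exact responses. Algorithm 1 attains the last two rates, with $K=\lceil N^{1/7}\rceil$ and $K=\lceil N^{1/5}\rceil$ respectively. The first two lines hold on every $\mathcal P_{\beta,s}$ with $s\ge4$.

**Corollary 1.** If also $\mathbb E\varepsilon^4<\infty$, then with four nodes

$$\widehat\mu(x)-\mathbb E[Y|X=x]=O_p(N^{-2/5}),\qquad \widehat V(x)-\operatorname{Var}[Y|X=x]=O_p(N^{-2/5}).$$

**Remark 2.** With four nodes, $\widehat g_k$ has noise of order $N^{-3/10}$, which exceeds the target rate. It enters only through an integral over about $N^{1/5}$ independent bins, and this reduces its effect to $N^{-2/5}$.

**Remark 3.** The two-node and three-node lower bounds hold already for $\sigma(1)/\sigma(0)$, which does not depend on the normalization. They remain valid if $\mathbb EY$ and $\mathbb EY^2$ are known exactly.

### 4.2 The Selection of Nodes

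**Theorem 2.** If $G$ has at least two nodes and its smallest gap is $d$, then $\mathcal R_N(G)\gtrsim d^s$ on $\mathcal P_{\beta,s}$ for every $N$.

**Remark 4.** For $s=4$, this shows that the order of the cubic interpolation error in Chen, Fang and Lin (2022) cannot be improved with evenly spaced common nodes. Such a set needs $\gtrsim N^{1/10}$ nodes to reach $N^{-2/5}$, whatever the estimator. The set $G_{2,h}$ reaches this rate although its largest gap tends to 1.

### 4.3 Higher Smoothness

**Assumption 4.** For $c=\pm\frac12$, $\max_xu(x,c)-\min_xu(x,c)\ge\lambda$, where $0<\lambda\le\frac14$.

This quantifies the requirement that $F_{Y|x}(\pm\frac12)$ vary with $x$. It is mild: unless $m$ and $\sigma$ are both constant, $u(\cdot,y)$ is constant for at most one $y$.

Let $\mathcal T=\{p(x,c):x\in[0,1],\ c=\pm\frac12\}$ be the set of quantile levels swept by the two pairs. In this subsection, $K=\lceil(N/\log N)^{1/(2\beta+1)}\rceil$.

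**Theorem 3.** Consider the models in $\mathcal P_{\beta,\beta}$ that satisfy Assumption 4.

(i) With the four nodes $G_{2,h}$ and $N$ large, the minimum-distance estimator satisfies, with probability at least $1-1/N$,

$$\|\widetilde m-m\|_\infty+\|\widetilde\sigma-\sigma\|_\infty+\sup_{\tau\in\mathcal T}|\widetilde F^{-1}(\tau)-F^{-1}(\tau)|\lesssim\epsilon_N. \tag{6}$$

Hence $\mathcal R_N^\infty(4)\asymp\epsilon_N$, the minimax rate with exact responses.

(ii) With three nodes, $\mathcal R_N^\infty(3)/\epsilon_N\to\infty$.

By (2) and (6), the same table estimates $r(\cdot\,;\nu)$ at rate $\epsilon_N$, simultaneously for all $\nu$ of bounded total variation supported in $\mathcal T$. The estimator does not need to know $\lambda$.

**Theorem 4.** Consider the whole class $\mathcal P_{\beta,\beta}$.

(i) With the $2\beta$ nodes $G_{\beta,h}$, the bound (6) holds with the same probability.

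(ii) For every $q\ge1$, with a constant that may depend on $q$,

$$\mathcal R_N(q)\gtrsim N^{-1/2+(24q)^{-q}}.$$

Thus $q$ nodes miss the full-data rate by a power of $N$ once $4\beta+2>(24q)^q$.

**Remark 5.** The lower bounds concern a common node set. If nodes may depend on $x$, as Chen, Fang and Lin (2022) allow, one can instead spend many nodes at a single covariate value to learn $F$. We do not determine sharp constants, or the exact number of nodes for $\beta\ge3$ without Assumption 4. The minimum-distance estimator comes with no claim of computational efficiency.

## Appendix: Technical Proofs

### A.1 Proofs of Lemmas 1 and 2

For Lemma 1, rescale to $\ell=1$ and subtract a Taylor polynomial of degree $\beta-1$. Either version of $\mathcal N$ is a norm on polynomials of degree below $\beta$, since $\mathcal N=0$ forces $\beta$ zeros. Equivalence of norms in finite dimension gives the bound.

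For Lemma 2, we have $\partial_xp=f(u)\partial_xu$, and so $\partial_xp/g=\partial_xu/b$. This gives (5). It also gives (3), because $\partial_xu(x,\frac12)-\partial_xu(x,-\frac12)=b'(x)$. Finally,

$$\partial_x\log g=(\log b)'+\frac{f'(u)}{f(u)}\partial_xu=(\log b)'+\frac w{g^2}\partial_xp,$$

which gives (4). ∎

### A.2 Upper Bounds in Theorem 1

Write $Z=O_*(a)$ if $(\mathbb E|Z|^r)^{1/r}\le C_ra$ for every $r\ge1$, uniformly in the bin, the point $x$ and the model. By Hölder's inequality, $O_*(a)O_*(a')=O_*(aa')$.

**Lemma 3.** Let $A$ and $B$ have bounded $C^2$ norms. Suppose that

$$\widehat A_k=A(x_k)+\xi_k+O_*(h^2),\qquad \widehat B_k=B(x_k)+O_*(h^2),$$

where the $\xi_k$ are independent, centered and $O_*(h^{3/2})$. Then $\mathcal J[\widehat A,\widehat B](x)=\int_0^xA\,dB+O_*(h^2)$.

*Proof.* Expand the trapezoidal sum $S_k$ into five terms.

- The term with $A$ and $B$ equals $\int_{x_1}^{x_k}A\,dB+O(h^2)$, since each step has error $O(h^3)$.
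- The term with $\xi$ and $B$ is $\sum_ja_j\xi_j$ with deterministic $|a_j|\lesssim h$. By the Marcinkiewicz–Zygmund inequality it is $O_*((Kh^2h^3)^{1/2})=O_*(h^2)$.
- The term with the remainder of $\widehat A$ and $B$ is $O_*(Kh^2h)=O_*(h^2)$.
- The term with $A$ and $\widehat B-B$ is $O_*(h^2)$ by summation by parts, since $A$ is Lipschitz.
- The term with $\widehat A-A$ and $\widehat B-B$ is $O_*(Kh^{3/2}h^2)=O_*(h^{5/2})$.

The function $\int_0^xA\,dB$ has a bounded second derivative. Linear interpolation and the extension over the two end half-bins therefore add $O(h^2)$. ∎

Let $n_k=NT_k(\infty)$. By Chernoff's bound, all $n_k\ge Nh/(2L)$ outside an event of probability at most $Ke^{-Nh/(8L)}$. That event is negligible because the estimators are bounded. Condition on counts $(n_k)$ satisfying these inequalities. The rows of the table are then independent.

Since $f_X$ is Lipschitz and bounded below, $\mathbb E[X-x_k\mid X\in I_k]=O(h^2)$. Hence

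$$\mathbb E[\psi(X)\mid X\in I_k]=\psi(x_k)+O(h^2\|\psi\|_{C^2}). \tag{7}$$

As $s\ge4$, the functions $p,g,w$ have bounded $C^2$ norms in $x$, and their central difference approximations in $y$ have error $O(h^2)$. So $\widehat p_k$, the unclipped $\widehat g_k$, and $\widehat w_k$ all have bias $O(h^2)$.

A binomial proportion with $n$ trials and success probability $\pi$ deviates from its mean by $O_*(\sqrt{\pi/n}+1/n)$. The narrow brackets have probability $O(h)$. The centered errors are therefore as follows.

| | $\widehat p_k$ | $\widehat g_k$ | $\widehat w_k$ |
|---|---|---|---|
| general order | $(Nh)^{-1/2}$ | $(Nh^2)^{-1/2}$ | $(Nh^4)^{-1/2}$ |
| four nodes, $N\asymp h^{-5}$ | $h^2$ | $h^{3/2}$ | not used |
| three nodes, $N\asymp h^{-7}$ | $h^3$ | $h^{5/2}$ | $h^{3/2}$ |

The true $g$ lies in $[1/(2L),2L]$, at a fixed distance from the clipping points. Thus, for every real $z$,

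$$1/\operatorname{clip}(z)=1/g-(z-g)/g^2+O((z-g)^2).$$

With four nodes, this expansion shows that $1/\widehat g_k$ satisfies the hypothesis of Lemma 3. With three nodes, $\widehat g_k=g+O_*(h^2)$, so $\widehat w_k/\widehat g_k^2$ satisfies that hypothesis and $\log\widehat g_k=\log g+O_*(h^2)$. By (3) or (4), $\widehat\Lambda=\log b+O_*(h^2)$, and hence $\widehat b=b+O_*(h^2)$.

In both cases it follows that

$$\widehat b(x_k)/\widehat g_k=(b/g)(x_k)+\xi_k+O_*(h^2),$$

where $\xi_k$ is $-b/g^2$ times the centered error of the unclipped $\widehat g_k$. Lemma 3 and (5) give $\widehat u=u(\cdot,c)+O_*(h^2)$. Since $m=c-\sigma u(\cdot,c)$, both $\widehat m$ and $\widehat\sigma$ have error $O_*(h^2)$. ∎

*Proof of Corollary 1.* Put $\mu=m+\sigma\mathbb E\varepsilon$. Then

$$\mathbb EY=\mathbb Em(X)+\mathbb E\varepsilon\,\mathbb E\sigma(X),\qquad
\mathbb EY^2=\mathbb E\mu(X)^2+\operatorname{Var}[\varepsilon]\,\mathbb E\sigma(X)^2.$$

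The running means have error $O_p(N^{-1/2})$. By (7), $\sum_k\pi_k\psi(x_k)=\mathbb E\psi(X)+O_p(h^2)$ for each fixed $\psi\in C^2$. The conditional bounds above show that substituting $\widehat m$ and $\widehat\sigma$ changes these sums by $O_p(h^2)$. All denominators are at least $1/4$, so the claim follows, first for $\widehat\mu$ and then for $\widehat V$. ∎

### A.3 Proofs of Theorems 3(i) and 4(i)

Every entry in the two maxima defining $\mathsf d(T,T^P)$ is the deviation of the empirical frequency of an event of probability $O(h)$. There are $O(K)$ such events. By Bernstein's inequality, with probability at least $1-1/N$,

$$\mathsf d(T,T^P)\lesssim\sqrt{h\log N/N}\asymp h^{\beta+1}.$$

On this event, $\mathsf d(T^P,T^{\widetilde P})\lesssim h^{\beta+1}$. The rest of the proof is deterministic. Tildes denote quantities of $\widetilde P$.

**Step 1: from tables to functions.** Apply Lemma 1, on blocks of $\beta$ consecutive bins, to $f_X-\widetilde f_X$ and to $f_Xp(\cdot,y)-\widetilde f_X\widetilde p(\cdot,y)$. This gives

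$$\|f_X-\widetilde f_X\|_\infty+\max_{y\in G}\|p(\cdot,y)-\widetilde p(\cdot,y)\|_\infty\lesssim h^\beta. \tag{8}$$

The second term of $\mathsf d$ shows that $\int_0^x(f_X\nabla_cp-\widetilde f_X\nabla_c\widetilde p)=O(h^{\beta+1})$ at the bin endpoints. The integrand is $O(h^\beta)$, so this holds for all $x$. Since $\nabla_c\widetilde p=O(h)$,

$$\sup_x\Big|\int_0^xf_X\nabla_c(p-\widetilde p)\Big|\lesssim h^{\beta+1}. \tag{9}$$

**Step 2: comparing the error laws.** Let $U_c=\{u(x,y):x\in[0,1],\ |y-c|\le h\}$, which is an interval. For small $h$, (8) and monotonicity imply $F(U_c)\subset\widetilde F([-5,5])$. Therefore

$$\eta=\widetilde F^{-1}\circ F-\mathrm{id}$$

is defined on $U_c$ and has bounded $C^\beta$ norm there. For $|y-c|\le h$, define $e(x,y)$ by

$$\widetilde u-u=\eta(u)+e. \tag{10}$$

Then $e=\widetilde F^{-1}(\widetilde p)-\widetilde F^{-1}(p)=v\cdot(\widetilde p-p)$, where

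$$v=\int_0^1(\widetilde F^{-1})'\{p+t(\widetilde p-p)\}\,dt$$

is bounded and uniformly Lipschitz in $(x,y)$. By (8), $e=O(h^\beta)$ at every node, and

$$\nabla_ce=v(\cdot,c+h)\nabla_c(\widetilde p-p)+O(h^{\beta+1}).$$

Integration by parts in (9) now gives, for every $W$ with bounded $C^1$ norm,

$$\sup_x\Big|\int_0^xW\,\nabla_ce\Big|\lesssim h^{\beta+1}. \tag{11}$$

**Step 3: a differential inequality.** Put

$$\Theta=\max_c\|\eta\|_{\infty,U_c},\qquad \omega=h\max_c\|\eta'\|_{\infty,U_c},\qquad
H_c(x)=\frac1{2h}\int_{c-h}^{c+h}\eta(u(x,y))\,dy.$$

For $|y-c|\le h$, we have $\eta(u(x,y))=H_c(x)+O(\omega)$. The function $\widetilde u-u$ is affine in $y$, so averaging (10) at $y=c\pm h$ gives

$$(\widetilde u-u)(x,c)=H_c(x)+O(\omega+h^\beta).$$

This function vanishes at $x=0$ and has slope $\widetilde b-b$ in $y$. Consequently,

$$H_c(0)=O(\omega+h^\beta),\qquad \widetilde b-b=H_{1/2}-H_{-1/2}+O(\omega+h^\beta). \tag{12}$$

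Let $W_c=\partial_xu(\cdot,c)/b$. Differentiate $H_c$, using $\partial_xu(x,y)=\partial_xu(x,c)+b'(x)(y-c)$ and then (10):

$$H_c'=W_c\frac{\nabla_c\{\eta(u)\}}{2h}+O(\omega)
=W_c\Big(\widetilde b-b-\frac{\nabla_ce}{2h}\Big)+O(\omega).$$

Integrating and applying (11) and (12), we obtain

$$|H_c(x)|\lesssim\omega+h^\beta+\int_0^x(|H_{1/2}|+|H_{-1/2}|).$$

Gronwall's inequality yields

$$\Theta\le C(\omega+h^\beta). \tag{13}$$

**Step 4: absorbing $\omega$.** Under Assumption 4, each $U_c$ has length at least $\lambda$. For fixed $R\ge1$ and small $h$, apply Lemma 1 on its subintervals of length $Rh$:

$$\omega\le C'(\Theta/R+R^{\beta-1}h^\beta).$$

Choosing $R\ge2CC'$ in (13) gives $\Theta\lesssim h^\beta$.

Without Assumption 4, use the $\beta$ nodes in each cluster. For fixed $x$, the function $e(x,\cdot)$ is $O(h^\beta)$ at these nodes and has a bounded derivative of order $\beta$. Lemma 1 gives $h|\partial_ye|\lesssim h^\beta$. Differentiating (10) in $y$ gives $b\,\eta'(u)=\widetilde b-b-\partial_ye$. Also, (10) at the nodes gives $|\widetilde b-b|\lesssim\Theta+h^\beta$. Thus $\omega\lesssim h\Theta+h^\beta$, and (13) again gives $\Theta\lesssim h^\beta$.

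In either case, (10) shows that $\widetilde u-u=O(h^\beta)$ at the nodes. The two clusters are a fixed distance apart, so $\widetilde m-m$ and $\widetilde\sigma-\sigma$ are $O(h^\beta)$. For $\tau\in\mathcal T$,

$$|\widetilde F^{-1}(\tau)-F^{-1}(\tau)|=|\eta(F^{-1}(\tau))|\le\Theta.$$

Since $h^\beta\asymp\epsilon_N$, this proves (6). The losses for $m$ and $\sigma$ are bounded, so the risk bound follows. The matching lower bound is (F1), applied around $m(x)=-x/2$. ∎

### A.4 Lower Bounds

All constructions take $X$ uniform. Let $F_0$ be the uniform distribution function on $[-10,10]$. Given $\eta$ with $\|\eta\|_{C^s[-5,5]}\le\frac12$, consider two models:

- $P$ has index $u$ and error distribution $F_0(v+\eta(v))$ on $[-5,5]$, completed by uniform tails;
- $\widetilde P$ has index $\widetilde u$ and error distribution $F_0$.

Both satisfy Assumption 3. In each construction, the indices satisfy Assumption 2 when the amplitude $\gamma>0$ is small.

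Put $e=u+\eta(u)-\widetilde u$, so that the two conditional CDFs differ by $e/20$. Let the nodes be $y_1<\dots<y_q$, with gaps $d_j=y_{j+1}-y_j$ and span $D=y_q-y_1$. Under $\widetilde P$, the $j$th inner bracket has conditional probability at least $d_j/40$, and each outer bracket has at least $3/10$. Therefore

$$\chi^2(P,\widetilde P)\lesssim\int_0^1\Big[e(x,y_1)^2+e(x,y_q)^2+\sum_j\frac{\{e(x,y_{j+1})-e(x,y_j)\}^2}{d_j}\Big]dx. \tag{14}$$

#### Lower bounds in Theorem 1

*Three nodes cannot be far apart.* Let $\bar y$ be the mean of the three nodes, and put

$$t_j=y_j-\bar y,\qquad S=\tfrac12\sum_jt_j^2\ge D^2/4,\qquad \Pi=t_1t_2t_3.$$

Since $\sum_jt_j=0$, we have $\prod_j(t-t_j)=t^3-St-\Pi$. Take

$$b(x)=1+x/4,\qquad u=\bar y+b(y-\bar y),\qquad \eta(v)=\gamma\prod_j(v-y_j).$$

Using $t_j^3=St_j+\Pi$, we get

$$\eta(u(x,y_j))=\gamma\{(b^3-b)St_j+(b^3-1)\Pi\}.$$

This is affine in $y_j$ and vanishes at $x=0$. So the index

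$$\widetilde u=u+\gamma\{(b^3-b)S(y-\bar y)+(b^3-1)\Pi\}$$

makes $e=0$ at all three nodes, and the two models give identical bracket distributions. Their inverse scales differ by $\gamma S(b^3-b)$. With $\gamma$ a small constant, (F2) gives

$$\mathcal R_N(G)\gtrsim D^2. \tag{15}$$

*They cannot be close together.* Write $t=y-y_1$, and take

$$u=y+x/2,\qquad \eta(v)=\gamma(v-y_1)^2,\qquad \widetilde u=u+\gamma(tx+x^2/4).$$

Then $e=\gamma t^2$, so (14) gives $\chi^2\lesssim\gamma^2D^3$. The inverse scales differ by $\gamma$ at $x=1$. Taking $\gamma$ to be a small multiple of $\min\{1,(ND^3)^{-1/2}\}$, we obtain

$$\mathcal R_N(G)\gtrsim\min\{1,(ND^3)^{-1/2}\}. \tag{16}$$

If $D\ge N^{-1/7}$ use (15), and otherwise use (16). This proves the bound $N^{-2/7}$.

A set of at most two nodes is contained in a three-node set of span at least 1. Adding nodes cannot increase the minimax risk, so (15) settles $q\le2$. All functions used here are polynomial or rational on the relevant intervals, so these arguments apply at every smoothness. The bound for $q\ge4$ is (F1). ∎

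*Proof of Remark 3.* Both constructions separate the values of $\sigma(1)$. Let the tails of the error in $P$ be uniform on $[-5-\ell_1,-5]$ and $[5,5+\ell_2]$. The models coincide when $\gamma=0$ and $\ell_1=\ell_2=5$. At that point, the Jacobian of $(\mathbb EY,\mathbb EY^2)$ in $(\ell_1,\ell_2)$ has a uniformly bounded inverse. For small $\gamma$, the tail lengths can thus be chosen to match both moments. This changes no bracket probability. ∎

#### Proof of Theorem 2

Choose $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi(t)=t$ on $[0,\frac14]$. Take

$$u=y+\frac{dx}4,\qquad \eta(v)=\gamma d^s\sum_j\psi\Big(\frac{v-y_j}d\Big),\qquad \widetilde u=y+\frac{(d+\gamma d^s)x}4.$$

The summands have disjoint supports, so $\|\eta\|_{C^s}\lesssim\gamma$. At every node $e=0$, while the values of $m(1)$ differ by $\gamma d^s/4$. Apply (F2). ∎

#### Proof of Theorem 3(ii)

Suppose that, along a subsequence, three-node sets $G_N$ attain supremum-norm risk at most $C_0\epsilon_N$. The indices used below are close to $y+x/2$, so they satisfy Assumption 4.

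*The spans stay away from zero.* Fix $D_0>0$ and suppose that $D\le D_0$. Put $\rho=\{\log N/(ND_0)\}^{1/(2\beta+1)}$. Take $M\asymp1/\rho$ disjoint translates $\psi_i$ of a smooth bump in $(0,1)$, with width $\rho$ and height $\gamma\rho^\beta$.

With $\eta=0$, compare $\widetilde u=y+x/2$ with the indices $u_i=\widetilde u+\psi_i(x)(y-y_1)$. By (14),

$$N\chi^2\lesssim ND_0\gamma^2\rho^{2\beta+1}=\gamma^2\log N.$$

For a small $\gamma$ independent of $D_0$ and all large $N$, (F3) gives risk $\gtrsim D_0^{-\beta/(2\beta+1)}\epsilon_N$. For small $D_0$ this exceeds $C_0\epsilon_N$. Hence the spans are eventually bounded below.

*Such nodes fail to identify the model.* Pass to a subsequence along which the three nodes converge. By the Hermite–Genocchi formula, the second divided difference of $y\mapsto e^{zy}$ at $G_N$ is $z^2\Phi_N(z)$, where

$$\Phi_N(z)=\int_{\theta_j\ge0,\ \sum\theta_j=1}\exp\Big(z\sum_j\theta_jy_j\Big)\,d\theta.$$

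These entire functions converge locally uniformly to a function $\Phi$. It is the Laplace transform of a compactly supported positive measure, which is not a point mass because the limiting span is positive.

If $\Phi$ had no zeros, Hadamard's theorem would make it a constant times an exponential, and the measure would be a point mass. So $\Phi(z_*)=0$ for some $z_*\ne0$. Hurwitz's theorem gives zeros $z_N\to z_*$ of $\Phi_N$.

It follows that $e^{z_Ny}=A_N+B_Ny$ on $G_N$. The complex coefficients $A_N$ and $B_N$ converge, since they are determined by the outer nodes. For $\alpha\in\{1,\mathrm i\}$, take $u=y+x/2$ and

$$\eta(v)=\gamma\operatorname{Re}\{\alpha(e^{z_Nv}-A_N-B_Nv)\},$$

$$\widetilde u=u+\gamma\operatorname{Re}\Big(\alpha\big[(e^{z_Nx/2}-1)(A_N+B_Ny)-B_Nx/2\big]\Big).$$

Then $e=0$ at every node, and a fixed small $\gamma$ keeps both models in the class. At $y=y_1$, the second $x$-derivative of the square bracket is $z_N^2e^{z_N(y_1+x/2)}/4$, whose limit is nonzero. For one choice of $\alpha$, the two indices therefore stay a fixed distance apart in the supremum norm. By (F2), the risk is bounded away from zero, a contradiction. ∎

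#### Proof of Theorem 4(ii)

Constants in this proof may depend on $q$. Put $M=24q$ and $\delta_i=N^{-1/(2M^i)}$ for $0\le i\le q$. There are at most $q-1$ gaps, so one of the $q$ intervals $(\delta_i,\delta_{i+1}]$ contains no gap length. Write this interval as $(\delta,\Delta]$. Then

$$\Delta=\delta^{1/M},\qquad N^{-1/2}\le\delta\le N^{-1/(2M^{q-1})}.$$

Split the nodes into groups at the gaps exceeding $\Delta$. Each group has diameter at most $q\delta$. Choose one representative from each group.

Let $\psi$ be the Hermite interpolant, of degree below $2q$, with $\psi=0$ and $\psi'=1$ at the representatives. Its divided differences are at most $(2/\Delta)^{2q}$ in absolute value. By Newton's formula, $\psi$ and all its derivatives are bounded on $[-5,5]$ by $B=C_q\Delta^{-2q}\ge1$.

With $a=\delta^{1/3}/2$ and $\gamma$ a small multiple of $(N\delta)^{-1/2}$, take

$$u=y+ax,\qquad \eta=\gamma\psi/B,\qquad \widetilde u=y+a(1+\gamma/B)x.$$

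Taylor's formula gives $|e|\le\gamma a^2/2$ at the representatives, and $|\partial_ye|\le\gamma$ throughout. Hence $|e|\lesssim\gamma\delta^{2/3}$ at every node.

In (14), each gap of length at most $\delta$ contributes $O(\gamma^2\delta)$. Every other term contributes $O(\gamma^2\delta^{4/3}/\Delta)=O(\gamma^2\delta)$. Thus $N\chi^2\le1$ when the multiple defining $\gamma$ is small enough.

The values of $m(1)$ differ by

$$\frac{a\gamma}B\gtrsim N^{-1/2}\delta^{-1/6+2q/M}=N^{-1/2}\delta^{-1/12}\ge N^{-1/2+(24q)^{-q}}.$$

An application of (F2) completes the proof. ∎
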